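# Stabilization of Non-Diagonal Systems with a Known Time- and Space-Varying Boundary Delay: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider boundary control systems with an admissible control operator and a finite-dimensional, possibly non-diagonal, unstable part. The input delay is any measurable function of time and of the boundary point that lies between two given bounded functions, and it is known over a finite horizon ahead. We prove that the system is stabilizable for all such delays if and only if it passes a localized Fattorini–Hautus test: each unstable mode must be visible on the part of the boundary where the spread of the delay is below an explicit critical value. This value is infinite for real eigenvalues. For an eigenvalue $i\omega$ it is $2\pi/(3|\omega|)$, and it rises to $\pi/|\omega|$ if the delay preserves the order of the inputs. When the test holds, a linear feedback with finitely many delay-independent actuators stabilizes the system, uniformly in the delay. The result is applied to three parabolic equations.

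## 1. Introduction

This paper concerns the boundary control system

$$
\begin{cases}
y'(t)=\mathcal Ay(t)+d(t), & t>0,\\
(\mathcal By(t))(x)=w(t,x):=u(t-\tau(t,x),x), & t>0,\ x\in\Gamma,\\
y(0)=y_o .
\end{cases}\tag{1}
$$

The state lies in a real Hilbert space $(\mathcal H,\|\cdot\|)$, and $d$ is a disturbance. Boundary values lie in the real separable space $\mathcal H_0=L^2(\Gamma,\mu)$, with norm $\|\cdot\|_0$, where $\mu$ is $\sigma$-finite. The set $\Gamma$ may be a piece of a boundary, several copies of it, or a countable set of input channels. The control $u$ and the delay $\tau$ are defined everywhere on $\mathbb R\times\Gamma$ and are jointly measurable, with the Borel $\sigma$-algebra on $\mathbb R$. We require $u(t,\cdot)=0$ for $t<0$.

Munteanu [14] stabilizes (1) when $\tau$ is constant, assuming an analytic semigroup, a Riesz basis and a pointwise Kalman condition. He leaves open the design of a boundary control with a time- and space-varying delay. We solve this problem for known delays and determine exactly how much the delay may vary.

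Fix a decay rate $\sigma\ge0$. We use two assumptions.

*Assumption 1.* The operator $\mathcal A_0=\mathcal A|_{\ker\mathcal B}$ generates a $C_0$-semigroup. For large $\gamma$, the lifting $v\mapsto D$ defined by $\mathcal AD=\gamma D$, $\mathcal BD=v$ extends to $D_\gamma\in\mathcal L(\mathcal H_0,\mathcal H)$. The control operator $B=(\gamma-\mathcal A_0)D_\gamma:\mathcal H_0\to\mathcal D(\mathcal A_0^*)'$, which does not depend on $\gamma$, is admissible: for some $p\in[1,\infty)$, the map $w\mapsto\int_0^1e^{(1-s)\mathcal A_0}Bw(s)\,ds$ is bounded from $L^p(0,1;\mathcal H_0)$ to $\mathcal H$.

For $w\in L^p_{\rm loc}$ and $d\in L^1_{\rm loc}$, the solution of (1) is then the continuous $\mathcal H$-valued function (see [17])

$$
y(t)=e^{t\mathcal A_0}y_o+\int_0^te^{(t-s)\mathcal A_0}\big(Bw(s)+d(s)\big)\,ds .
$$

*Assumption 2.* There is a bounded projection $\Pi$ of finite rank $N$ that commutes with the semigroup. The eigenvalues of $\mathcal A_0$ on $\Pi\mathcal H$ have real part at least $-\sigma$, and $\|e^{t\mathcal A_0}(I-\Pi)\|\le Ce^{-\sigma_1t}$ for some $\sigma_1>\sigma$.

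Assumption 2 holds for every $\sigma$ if the semigroup is analytic and $\mathcal A_0$ has compact resolvent. No Riesz basis is required, and Jordan blocks are allowed. We suppose $N\ge1$, since otherwise no control is needed.

Write $\Pi y=\sum_{j=1}^N\langle y,\psi_j\rangle\varphi_j$, where $(\varphi_j)$ is a basis of $\Pi\mathcal H$, and put

$$
Y=(\langle y,\psi_j\rangle)_{j=1}^N,\qquad \Lambda=(\langle\mathcal A_0\varphi_j,\psi_i\rangle)_{i,j=1}^N,\qquad l_j=B^*\psi_j,\qquad L=(l_1,\dots,l_N)^T .
$$

Then

$$
Y'(t)=\Lambda Y(t)+\int_\Gamma L(x)w(t,x)\,d\mu(x)+(\langle d(t),\psi_j\rangle)_{j=1}^N. \tag{2}
$$

The classical *Fattorini–Hautus test* [2] requires $\zeta^TL\ne0$ in $L^2(\Gamma;\mathbb C)$ for every eigenvector $\zeta\in\mathbb C^N$ of $\Lambda^T$. Equivalently, $B^*\psi\neq0$ for every eigenvector $\psi$ of $\mathcal A_0^*$ whose eigenvalue has real part at least $-\sigma$. The rank condition in [14] is that $[L\ \Lambda L\ \cdots\ \Lambda^{N-1}L]$ be invertible on a set of positive measure. It implies the test, and it also forces every eigenspace of $\Lambda$ to be one-dimensional.

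For variable delays the classical test is not sufficient. Sampling and holding the input is a time-varying delay, and sampling with period $\pi/\omega$ can destroy the controllability of the modes $\pm i\omega$ [8]. We show that this Nyquist bound is the only obstruction when inputs arrive in the order in which they were sent. When they can be reordered, a second obstruction appears strictly earlier, and there is no other.

## 2. The main result

Fix measurable functions $0\le\tau_-(x)\le\tau_+(x)\le\bar\tau<\infty$, and call $h(x)=\tau_+(x)-\tau_-(x)$ the *spread*. We consider two classes of delays:

- $\mathcal T_1$ consists of all measurable $\tau$ with $\tau_-(x)\le\tau(t,x)\le\tau_+(x)$;
- $\mathcal T_2$ consists of the *order-preserving* $\tau\in\mathcal T_1$, those for which $t\mapsto t-\tau(t,x)$ is nondecreasing for each $x$.

For real $\lambda$, set $H_1(\lambda)=H_2(\lambda)=+\infty$. For nonreal $\lambda$, set $H_2(\lambda)=\pi/|\Im\lambda|$, and let $H_1(\lambda)$ be the number $H$ in the unique solution $(\alpha,H)$ of

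$$
1+e^{\lambda H}=e^{\lambda\alpha},\qquad 0<\alpha<H<\frac{\pi}{|\Im\lambda|}. \tag{3}
$$

Existence and uniqueness are proved in Proposition 3.1. Since $1+e^{2\pi i/3}=e^{\pi i/3}$, we have $H_1(i\omega)=2\pi/(3|\omega|)$.

For $\nu\in\{1,2\}$, the localized test is the following.

> $(\mathrm F_\nu)$ If $\Lambda^T\zeta=\lambda\zeta$ and $\zeta^TL(x)=0$ for a.e. $x$ with $h(x)<H_\nu(\lambda)$, then $\zeta=0$.

We next define the feedback. Let $(\chi_j)_{j\ge1}$ be any sequence with dense span in $\mathcal H_0$. For an integer $n\ge2$, put

$$
T=n+\bar\tau,\qquad t_k=kT,\qquad \theta_i(s)=\max\{0,1-|ns-i|\}\quad(1\le i<n^2).
$$

Let $M_k(\tau)$ be the matrix with $N$ rows whose columns, indexed by $1\le i<n^2$ and $1\le j\le n$, are

$$
\int_0^T\!\!\int_\Gamma e^{-s\Lambda}L(x)\,\theta_i\big(s-\tau(t_k+s,x)\big)\chi_j(x)\,d\mu(x)\,ds .
$$

The control has the form

$$
u(t,x)=\sum_{i,j}v^k_{ij}\,\theta_i(t-t_k)\chi_j(x),\qquad t_k\le t<t_{k+1},\quad k\ge0 . \tag{4}
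$$

Given a nominal delay $\hat\tau$, the coefficients are

$$
v^k=-M_k(\hat\tau)^TG_k^{-1}Y(t_k),\qquad G_k=M_k(\hat\tau)M_k(\hat\tau)^T. \tag{5}
$$

Thus at time $t_k$ the controller uses $Y(t_k)$ and the values of $\hat\tau$ on $[t_k,t_k+T]$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Let $\nu\in\{1,2\}$ and $\sigma<\sigma'<\sigma_1$. The following are equivalent.*

*(a) The test $(\mathrm F_\nu)$ holds.*

*(b) For every $\tau\in\mathcal T_\nu$ and $y_o\in\mathcal H$ there is a control $u$, with $w\in L^p_{\rm loc}([0,\infty);\mathcal H_0)$, such that the solution of (1) with $d=0$ satisfies*

$$
\lim_{t\to\infty}e^{\sigma t}\Big(\|y(t)\|+\int_t^{t+1}\|w(s)\|_0\,ds\Big)=0 .
$$

*(c) For every sufficiently large $n$ there are $\kappa,\varepsilon,C>0$ with the following properties. For all $\hat\tau\in\mathcal T_\nu$ and $k\ge0$, we have $G_k\ge\kappa I$. For every measurable $\tau$ with values in $[0,\bar\tau]$ and $|\tau-\hat\tau|\le\varepsilon$, every $y_o\in\mathcal H$ and every $d\in L^1_{\rm loc}([0,\infty);\mathcal H)$, the closed loop (1), (4), (5) has a unique solution, and*

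$$
\|y(t)\|+\|u(t)\|_0+\|w(t)\|_0\le Ce^{-\sigma't}\|y_o\|+C\int_0^te^{-\sigma'(t-s)}\|d(s)\|\,ds,\qquad t\ge0. \tag{6}
$$

In (b) the control may use infinitely many actuators and the entire future of the delay. So when the test fails, no design can work.

**Corollary 2.2.** *Under Assumptions 1 and 2, system (1) is stabilizable in the sense of (b) for every bounded measurable delay $\tau\ge0$ if and only if the Fattorini–Hautus test holds and $\Lambda$ has only real eigenvalues. In that case (c) holds for every $\bar\tau$ with the actuators of [14], namely $\chi_j=l_j$ for $j\le N$ and $\chi_j=0$ for $j>N$.*

If the delay varies slowly in time, the controller need not know it.

**Corollary 2.3.** *Let Assumptions 1 and 2 and $(\mathrm F_2)$ hold. There are $\delta,C>0$ and one causal nonlinear feedback, independent of $\tau$, such that (6) holds with $d=0$ for every $\tau\in\mathcal T_1$ satisfying $|\tau(t,x)-\tau(s,x)|\le\delta|t-s|$.*

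For a constant delay, spectral reduction combined with a predictor was used by Prieur and Trélat [15] and by Lhachemi and Prieur [11]. Djebour, Takahashi and Valein [4] proved that the Fattorini–Hautus test suffices for analytic semigroups, without a Riesz basis and with a number of actuators equal to the largest geometric multiplicity. Their criterion is the case $\tau_-=\tau_+=\text{const}$ of ours. Kunisch and Rodrigues [10] treat nonautonomous equations with internal control and a constant delay.

For variable delays, the exact predictor of Krstic [9] also uses future values of the delay, and it requires $t-\tau(t)$ to be smooth and strictly increasing. The robustness results of Bresch-Pietri, Mazenc and Petit [3] and of Lhachemi, Prieur and Shorten [12] need no future values, but they impose smallness conditions on the variation of the delay. Space-dependent delays are treated for in-domain control in [12] and by Qi and Krstic [16]. These works give sufficient conditions.

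Controllability for all delay sequences, with look-ahead, was studied for finite-dimensional discrete-time systems by Jungers, D'Innocenzo and Di Benedetto [7]. The role of real eigenvalues in Corollary 2.2 parallels their role in irregular sampling; see Absil, Cojuhari, Fiodorov and Tits [1].

The law (4)–(5) combines Gramian steering [8] with an act-and-wait schedule [6]. The periodic probing in Corollary 2.3 follows an idea of Miller and Davison [13]. To our knowledge, the critical spread (3), the exact tests $(\mathrm F_\nu)$ and the resulting uniform bound on $G_k$ are new.

## 3. Proof of the main result

We first study (3). We then construct a scalar input whose effect has the same sign for all delays of subcritical spread, and deduce the bound on $G_k$. Finally, we construct a delay that cancels every input when the test fails.

**Proposition 3.1.** *For nonreal $\lambda$, problem (3) has exactly one solution, and $H_1(\lambda)>\pi/(2|\Im\lambda|)$. Moreover, $H_\nu(\bar\lambda)=H_\nu(-\lambda)=H_\nu(\lambda)$, and $H_\nu(c\lambda)=H_\nu(\lambda)/c$ for $c>0$.*

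*Proof.* The symmetries follow by conjugating (3), dividing it by $e^{\lambda H}$, and rescaling. So let $\lambda=a+i$.

For $0<H<\pi$, the number $\arg(1+e^{\lambda H})$ lies in $(0,H)$, and (3) forces $\alpha$ to equal it. Hence (3) is equivalent to $\Phi(H)=0$, where

$$
\Phi(H)=\log|1+e^{\lambda H}|-a\arg(1+e^{\lambda H})=\Re\big[(1+ia)\log(1+e^{\lambda H})\big].
$$

Since $(1+ia)\lambda=i(1+a^2)$,

$$
\Phi'(H)=-(1+a^2)\frac{e^{aH}\sin H}{|1+e^{\lambda H}|^2}<0 .
$$

We have $\Phi(\pi/2)>0$, because $|1+ie^{a\pi/2}|>\max\{1,e^{a\pi/2}\}$. As $H\uparrow\pi$, $\Phi(H)$ tends to $\log(1-e^{-|a|\pi})\in[-\infty,0)$. Thus $\Phi$ has exactly one zero, and it exceeds $\pi/2$. ∎

For $\lambda=a+i\omega$ with $\omega>0$, put $F_0(t)=\Re e^{-\lambda t}=e^{-at}\cos\omega t$. With $(\alpha,H)$ as in (3), we have

$$
F_0(t)+F_0(t-H)=F_0(t-\alpha),\qquad t\in\mathbb R. \tag{7}
$$

Both directions of the theorem use this identity.

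A *trigonometric sum of type $\omega$* is a real-valued finite sum $\sum_jc_je^{i\omega_jt}$ with $\omega_j\in[-\omega,\omega]$. We use the inequality of Duffin and Schaeffer [5, Theorem I]: if an entire function $P(z)=O(e^{|z|})$ is real and bounded by $1$ in modulus on $\mathbb R$, then $P^2+P'^2\le1$ on $\mathbb R$. Differentiating $\arccos(\rho P)$ and letting $\rho\uparrow1$, we find that such a function satisfies

$$
\vartheta:=\arccos P\ \text{ is 1-Lipschitz},\qquad |P'|\le\sin\vartheta. \tag{8}
$$

For a number $h\geq 0$, let $\mathcal R_1(h)$ be the set of Borel functions $r:\mathbb R\to[0,h]$. Let $\mathcal R_2(h)$ be the subset for which $t-r(t)$ is nondecreasing.

**Proposition 3.2.** *Let $a\in\mathbb R$, $\omega>0$ and $0\le h<H_\nu(a+i\omega)$. Let $f:\mathbb R\to\mathbb R$ be continuous, with*

$$
f(t)=t^\ell e^{-at}\big(Q(t)+o(1)\big)\quad\text{as }t\to+\infty,
$$

*where $\ell\ge0$ and $Q\not\equiv0$ is a trigonometric sum of type $\omega$. Then for every $R_0$ there is $\theta\in C_c((R_0,\infty))$ such that*

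$$
\inf_{r\in\mathcal R_\nu(h)}\int_{\mathbb R}f(t)\,\theta(t-r(t))\,dt>0. \tag{9}
$$

*Proof. Step 1: reductions.* Rescale time so that $\omega=1$. It suffices to prove (9), for every $h<H_\nu$, with $\theta=\pm\mathbf 1_J$ and $J\subset(R_0,\infty)$ a compact interval. Indeed, if $\pm\mathbf 1_J$ works for some $h'\in(h,H_\nu)$, then the continuous function $\pm\int_0^{h'-h}\mathbf 1_J(\cdot-s)\,ds$ works for $h$, because $r+s\in\mathcal R_\nu(h')$.

If $a=0$, put $P=Q$. If $a\ne0$, let $P$ be the trigonometric sum of type 1 with $P'-aP=Q$. Choose $R_k\to+\infty$ such that $|P(R_k)|\to\limsup_{t\to+\infty}|P(t)|$ and $e^{i\omega_jR_k}$ converges for each frequency $\omega_j$. The translates of $P$ and $Q$ by $R_k$ converge uniformly to sums $\tilde P$ and $\tilde Q$ that are related in the same way. These are nonzero, since the moduli of the coefficients are unchanged. Also $|\tilde P|\le|\tilde P(0)|$, and

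$$
R_k^{-\ell}e^{aR_k}f(t+R_k)\to g(t):=e^{-at}\tilde Q(t)\quad\text{locally uniformly.}
$$

The classes $\mathcal R_\nu(h)$ are translation invariant. So if $\pm\mathbf 1_J$ works for $g$, with $J$ located anywhere, then $\pm\mathbf 1_{J+R_k}$ works for $f$ when $k$ is large.

It remains to treat $g$. We drop the tildes and multiply by a constant, so that $P(0)=1=\sup|P|$. By (8),

$$
\vartheta(t)\le|t|,\qquad\text{and hence}\qquad P(t)\ge\cos t\quad\text{for }|t|\le\pi. \tag{10}
$$

We may assume $a\ge0$. To see this, note that $r\mapsto\check r:=h-r(-\,\cdot)$ is a bijection of $\mathcal R_\nu(h)$, that

$$
\int g(t)\,\theta(t-r(t))\,dt=\int g(-t)\,\theta\big(-h-(t-\check r(t))\big)\,dt,
$$

and that $H_\nu(-a+i)=H_\nu(a+i)$. For $a>0$ we have $g=F'$, where $F(t)=e^{-at}P(t)$.

For $J=[b,b']$ with $b'>b+h$, the set $E=\{t:t-r(t)\in J\}$ satisfies

$$
[b+h,b']\subset E\subset[b,b'+h]. \tag{11}
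$$

We must choose $J$ so that $\int_Eg$ has a fixed sign and stays away from zero, uniformly in $r$.

*Step 2: $\nu=2$.* Here $h<\pi$, and $E$ is an interval with one endpoint in $[b,b+h]$ and the other in $[b',b'+h]$.

If $a>0$, take $b=-h/2$. By (10), $-\int_Eg\ge e^{-ah/2}\cos(h/2)-e^{-ab'}$, which is positive for large $b'$.

If $a=0$, then $g$ has a primitive $c_0t+P_1(t)$, where $P_1$ is a trigonometric sum of type 1. If $c_0\ne0$, any sufficiently long $J$ works. If $c_0=0$, then $P_1$ is not constant. Adding a constant and rescaling, we may assume $\sup P_1=1=-\inf P_1$. Apply (8) to $P_1$ near points where $P_1$ is close to $1$ or to $-1$. This gives a closed interval of length $h$ on which $P_1>0$, and another on which $P_1<0$. They are disjoint, and we take them, in their natural order, as $[b,b+h]$ and $[b',b'+h]$.

*Step 3: $\nu=1$ and $a=0$.* Here $h<2\pi/3$ and $g=P$. Take $J=[-\frac\pi2-\frac h2,\frac\pi2-\frac h2]$. By (10) and (11),

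$$
\int_Eg\ge\int_E\cos t\,dt\ge2\cos\frac h2-2\Big(1-\cos\frac h2\Big)=4\cos\frac h2-2>0 .
$$

*Step 4: $\nu=1$ and $a>0$.* Let $(\alpha,H)$ solve (3) for $\lambda=a+i$. Increasing $h$, we may assume $\alpha<h<H$. Put $\eta=\arctan a$ and $c=\alpha-\eta$. By (7),

$$
F_0(c)+F_0(c-H)=F_0(-\eta). \tag{12}
$$

The function $F_0$ is strictly increasing on $[-\eta-\pi,-\eta]$ and strictly decreasing on $[-\eta,-\eta+\pi]$. Each term on the left of (12) is therefore smaller than $F_0(-\eta)$, so both terms are positive. Consequently

$$
-\frac\pi2<c-H<c-h<-\eta<c<\frac\pi2 .
$$

Let $K(s)=\sin s-a\cos s$. On $[0,\pi/2]$, the function $K$ increases and vanishes at $\eta$. The function $e^{-as}K(s)$ also increases there, since its derivative is $(1+a^2)e^{-as}\cos s$. By (8) and (10), for $|t|\le\pi/2$,

$$
g(t)=e^{-at}(P'-aP)(t)\le e^{-at}K(\vartheta(t))\le e^{-at}K(|t|).
$$

For $t\le0$ the last expression equals $F_0'(t)$. Writing $g^+=\max\{g,0\}$, we obtain

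$$
\int_{c-h}^{-\eta}g^+\le F_0(-\eta)-F_0(c-h),\qquad g^+=0\ \text{ on }[-\eta,\eta]. \tag{13}
$$

We claim that

$$
\int_{-\eta}^cg^+\le F(c)-F_0(c). \tag{14}
$$

If $c\le\eta$, the left side is zero and the claim follows from (10). Otherwise, for $t\in[\eta,c]$ put

$$
s(t)=\vartheta(t)+c-t\in[\vartheta(t),c],\qquad V(t)=\cos s(t).
$$

The function $V$ is Lipschitz, and $V'=(1-\vartheta')\sin s\ge0$ almost everywhere. At almost every point where $g>0$, we have $P'>aP>0$, so $\vartheta'<0$ and $V'\ge\sin s$. At such a point,

$$
g\le e^{-at}K(\vartheta)\le e^{-at}e^{-a(s-\vartheta)}K(s)=e^{-ac}K(s)\le e^{-ac}\sin s\le e^{-ac}V'.
$$

Hence $g^+\le e^{-ac}V'$ almost everywhere on $[\eta,c]$. Since $V(c)=P(c)$ and $V(\eta)\ge\cos c$, integration gives (14).

Now take $J=[c-h,b']$. By (11)–(14),

$$
\begin{aligned}
-\int_Eg&\ge F(c)-\int_{c-h}^cg^+-F(b')-\int_{b'}^{b'+h}|g|\\
&\ge F_0(c-h)-F_0(c-H)-Ce^{-ab'},
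\end{aligned}
$$

with $C$ independent of $r$ and $b'$. Since $F_0(c-h)>F_0(c-H)$, the last expression is positive for large $b'$. ∎

**Proposition 3.3.** *Assume $(\mathrm F_\nu)$. For every sufficiently large $n$ there is $\kappa>0$ such that $M_k(\tau)M_k(\tau)^T\ge\kappa I$ for all $\tau\in\mathcal T_\nu$ and $k\ge0$.*

*Proof.* Since $\mathcal T_\nu$ is invariant under time translations, we may take $k=0$. For $\xi\in\mathbb R^N$, $\theta\in C_c(\mathbb R)$ and $\chi\in\mathcal H_0$, put

$$
f_\xi(t,x)=\xi^Te^{-t\Lambda}L(x),\qquad
I_\tau(\xi,\theta,\chi)=\int_{\mathbb R}\int_\Gamma f_\xi(t,x)\,\theta(t-\tau(t,x))\chi(x)\,d\mu\,dt .
$$

This form is trilinear. If $\operatorname{supp}\theta\subset[0,R]$, then

$$
|I_\tau(\xi,\theta,\chi)|\le C_R|\xi|\,\|\theta\|_\infty\|\chi\|_0, \tag{15}
$$

with $C_R$ independent of $\tau$. We first show that for each $\xi\ne0$ there are $\theta\in C_c((0,\infty))$ and $\chi\in\mathcal H_0$ such that

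$$
\inf_{\tau\in\mathcal T_\nu}I_\tau(\xi,\theta,\chi)>0. \tag{16}
$$

Decompose $\xi=\sum_\lambda\xi_\lambda$ into generalized eigenvectors of $\Lambda^T$. Let $a$ be the least real part of a $\lambda$ with $\xi_\lambda\ne0$. Let $\ell$ be the largest integer such that $(\Lambda^T-\lambda)^\ell\xi_\lambda\ne0$ for some $\lambda$ with real part $a$. Set

$$
\zeta_\lambda=\frac{(-1)^\ell}{\ell!}(\Lambda^T-\lambda)^\ell\xi_\lambda,\qquad S=\{\lambda:\Re\lambda=a,\ \zeta_\lambda\ne0\}.
$$

For $\lambda\in S$, the vector $\zeta_\lambda$ is an eigenvector of $\Lambda^T$, and $\zeta_{\bar\lambda}=\overline{\zeta_\lambda}$. As $t\to+\infty$,

$$
e^{-t\Lambda^T}\xi=t^\ell e^{-at}\Big(\sum_{\lambda\in S}e^{-it\Im\lambda}\zeta_\lambda+o(1)\Big). \tag{17}
$$

Let $\omega=\max_{\lambda\in S}\Im\lambda\ge0$.

*Case $\omega=0$.* Then $S=\{a\}$, and $\chi=\zeta_a^TL$ is nonzero by $(\mathrm F_\nu)$. Take $0\le\theta_0\in C_c(\mathbb R)$ equal to 1 on $[-\bar\tau,1]$. By (17), as $R\to\infty$ and uniformly in $\tau$,

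$$
R^{-\ell}e^{aR}I_\tau\big(\xi,\theta_0(\cdot-R),\chi\big)\ge\|\chi\|_0^2\int_0^1e^{-as}\,ds-o(1).
$$

This gives (16).

*Case $\omega>0$.* Put $\lambda_*=a+i\omega$. By $(\mathrm F_\nu)$, the set

$$
\{x:\ h(x)<H_\nu(\lambda_*),\ \zeta_{\lambda_*}^TL(x)\ne0\}
$$

has positive measure. The map $Z=(L,\tau_-,\tau_+):\Gamma\to\mathbb R^{N+2}$ takes values in its essential range almost everywhere. So the set above contains a point $x_0$ such that every neighbourhood of $Z(x_0)$ has a preimage of positive measure. Choose $\delta>0$ with $h_0:=h(x_0)+2\delta<H_\nu(\lambda_*)$, and put $\tau_0=\tau_-(x_0)-\delta$.

By (17), Proposition 3.2 applies to $f_\xi(\cdot,x_0)$ with spread $h_0$. It gives $\theta_0\in C_c((\bar\tau,\infty))$ for which the infimum in (9) is a number $2c_0>0$. Put $\theta=\theta_0(\cdot+\tau_0)\in C_c((0,\infty))$.

If $Z(x)$ is close enough to $Z(x_0)$, then $\tau(\cdot,x)-\tau_0\in\mathcal R_\nu(h_0)$ for all $\tau\in\mathcal T_\nu$. Moreover, $f_\xi(\cdot,x)$ is then close to $f_\xi(\cdot,x_0)$ on the relevant compact interval, so

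$$
\int_{\mathbb R}f_\xi(t,x)\,\theta(t-\tau(t,x))\,dt\ge c_0\qquad\text{for all }\tau\in\mathcal T_\nu .
$$

Let $\chi$ be the indicator function of a set of such points with finite positive measure. This proves (16).

We now pass to finitely many profiles. Fix $|\xi|=1$, and scale $\chi$ so that the infimum in (16) is at least 2. The interpolants $\theta^{(n)}=\sum_i\theta(i/n)\theta_i$ converge uniformly to $\theta$ and have supports in a fixed interval $[0,R]$. The orthogonal projections $\chi^{(n)}$ of $\chi$ onto $\operatorname{span}\{\chi_1,\dots,\chi_n\}$ converge to $\chi$. By (15), there are a neighbourhood $U_\xi$ of $\xi$ and an integer $n_\xi$ such that

$$
I_\tau(\xi',\theta^{(n)},\chi^{(n)})\ge1\qquad(\xi'\in U_\xi,\ n\ge n_\xi,\ \tau\in\mathcal T_\nu).
$$

The left side equals $\xi'^TM_0(\tau)v_{\xi,n}$, where the coefficient vector $v_{\xi,n}$ does not depend on $\tau$ or $\xi'$. Therefore $|M_0(\tau)^T\xi'|\ge1/|v_{\xi,n}|$. Covering the unit sphere by finitely many sets $U_\xi$ completes the proof. ∎

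**Proposition 3.4.** *Let $\lambda=a+i\omega$ with $\omega>0$, and let $J_j=[(j-\frac12)\frac\pi\omega,(j+\frac12)\frac\pi\omega)$ for $j\in\mathbb Z$. There is a $\pi/\omega$-periodic $r\in\mathcal R_\nu(H_\nu(\lambda))$ such that*

$$
\int_{J_j}F_0'(t)\,v(t-r(t))\,dt=0 \tag{18}
$$

*for every $j$ and every Borel function $v$ for which the integrand is integrable.*

*Proof.* Since $F_0(t+\pi/\omega)=-e^{-a\pi/\omega}F_0(t)$, it suffices to define $\phi(t)=t-r(t)$ on $J_0$ and to check (18) for $j=0$.

The function $F_0$ vanishes at both ends of $J_0$. For $\nu=2$ we may therefore take $\phi\equiv-\pi/(2\omega)$ on $J_0$.

Let $\nu=1$. On $J_0$, the function $F_0$ increases strictly up to a point $z$ and then decreases strictly. For $t<z$, put $\phi(t)=t$. For $t\ge z$, define $\phi(t)\in[-\pi/(2\omega),z)$ by

$$
F_0(\phi(t))=F_0(z)-F_0(t).
$$

Then $\phi$ is an increasing diffeomorphism of $(z,\pi/(2\omega))$ onto $(-\pi/(2\omega),z)$, and $F_0'(\phi)\phi'=-F_0'$ there. A change of variables shows that the two parts of the integral in (18) cancel.

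Clearly $r\ge0$. Suppose that $r(t)>H=H_1(\lambda)$ for some $t\in J_0$. Then $t\ge z$, and the points $\phi(t)<t-H<t-\alpha<t$ all lie in $J_0$.

- If $t-H\le z$, then $F_0(t-H)>F_0(z)-F_0(t)$. By (7), $F_0(t-\alpha)>F_0(z)$, which is impossible.
- If $t-H>z$, then $F_0(t-\alpha)<F_0(t-H)$. This contradicts (7), because $F_0(t)>0$.

Hence $r\le H$. ∎

*Proof of Theorem 2.1.* **(a) ⇒ (c).** Take $n$ and $\kappa$ from Proposition 3.3. The constants below do not depend on $\tau$, $\hat\tau$ or $k$.

The control (4) vanishes on $[t_k-\bar\tau,t_k]$. So on $[t_k,t_{k+1})$ the boundary value $w$ depends only on $v^k$, and the solution is determined uniquely, one interval at a time. On this interval,

$$
\|u(t)\|_0+\|w(t)\|_0\le C|v^k|\le C\kappa^{-1/2}|Y(t_k)|. \tag{19}
$$

Put $d_k=\int_{t_k}^{t_{k+1}}\|d(s)\|\,ds$. By (2),

$$
Y(t_{k+1})=e^{T\Lambda}\big(Y(t_k)+M_k(\tau)v^k\big)+O(d_k). \tag{20}
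$$

By (5), $M_k(\hat\tau)v^k=-Y(t_k)$. Since the $\theta_i$ are Lipschitz, $\|M_k(\tau)-M_k(\hat\tau)\|\le C\varepsilon$. For small $\varepsilon$ it follows that

$$
|Y(t_{k+1})|\le e^{-\sigma_1T}|Y(t_k)|+Cd_k .
$$

For the stable part $y_s=(I-\Pi)y$, admissibility and (19) give

$$
y_s(t_{k+1})=e^{T\mathcal A_0}y_s(t_k)+\rho_k,\qquad \rho_k\in\ker\Pi,\quad\|\rho_k\|\le C\big(|Y(t_k)|+d_k\big).
$$

Iterating the two recursions and using Assumption 2, we obtain

$$
\|y(t_k)\|\le C(1+k)e^{-\sigma_1t_k}\|y_o\|+C\sum_{j<k}(k-j)e^{-\sigma_1(t_k-t_j)}d_j .
$$

For $t\in[t_k,t_{k+1}]$, admissibility and (19) also give $\|y(t)\|\le C\|y(t_k)\|+C\int_{t_k}^t\|d(s)\|\,ds$. Since $\sigma'<\sigma_1$, these bounds and (19) imply (6).

**(c) ⇒ (b).** Take $\hat\tau=\tau$ and $d=0$.

**(b) ⇒ (a).** Suppose that $(\mathrm F_\nu)$ fails for $\zeta\ne0$ and $\lambda=a+i\omega$. We may assume $\omega\ge0$ and $\Re\zeta\ne0$. Put $l=\zeta^TL$ and $q(t)=\Re\big(e^{-\lambda t}\zeta^TY(t)\big)$, and choose $y_o$ with $q(0)\neq0$. By (2),

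$$
q(t)-q(0)=\int_\Gamma\int_0^t\Re\big(e^{-\lambda s}l(x)\big)w(s,x)\,ds\,d\mu. \tag{21}
$$

Since $a\ge-\sigma$, a control as in (b) gives $q(t)\to0$. If $\omega=0$, then $l=0$ almost everywhere and $q$ is constant, a contradiction.

Let $\omega>0$. Then $l$ vanishes almost everywhere outside

$$
\Gamma'=\{x:\ l(x)\ne0,\ h(x)\ge H_\nu(\lambda)\}.
$$

On $\Gamma'$, write $-l(x)/\lambda=\rho(x)e^{\lambda s_x}$, with $\rho(x)>0$ and $s_x\in[0,2\pi/\omega)$ measurable in $x$. Then

$$
\Re\big(e^{-\lambda s}l(x)\big)=\rho(x)F_0'(s-s_x).
$$

With $r$ from Proposition 3.4, set $\tau(s,x)=\tau_-(x)+r(s-s_x)$ on $\Gamma'$, and $\tau=\tau_-$ elsewhere. This delay belongs to $\mathcal T_\nu$.

Take the control provided by (b) for this delay. For almost every $x\in\Gamma'$, the function $w(\cdot,x)$ is locally integrable and vanishes for negative times. Apply (18) with $v=u(\cdot+s_x-\tau_-(x),x)$. Every complete interval $s_x+J_j$ contributes zero to the inner integral in (21), which we may extend to $(-\infty,t]$. Only the last, incomplete interval remains. Therefore

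$$
|q(t)-q(0)|\le Ce^{-at}\|l\|_0\int_{t-\pi/\omega}^t\|w(s)\|_0\,ds\longrightarrow0 .
$$

This gives $q(0)=0$, a contradiction. ∎

*Proof of Corollary 2.2.* The Fattorini–Hautus test is necessary by Theorem 2.1. If $\Lambda$ has a nonreal eigenvalue $\lambda$, then $(\mathrm F_1)$ fails for $\tau_-=0$ and $\tau_+=\pi/|\Im\lambda|$.

If all eigenvalues are real, then $(\mathrm F_1)$ is the Fattorini–Hautus test, whatever $\tau_\pm$ are. Only the case $\omega=0$ occurs in the proof of Proposition 3.3, and there $\chi\in\operatorname{span}\{l_1,\dots,l_N\}$. The density of the span of the $\chi_j$ was used only to approximate $\chi$. ∎

*Proof of Corollary 2.3.* For $\delta\le1$, the delays in question belong to $\mathcal T_2$. Fix $n$ and $\kappa$ as in Proposition 3.3, and let $m$ be the number of columns of $M_k$. Use controls of the form (4), grouped into cycles of $m+1$ intervals.

In a cycle starting at $t_k$, put $\rho=|Y(t_k)|$. If $\rho=0$, apply no control. Otherwise apply $v^{k+j-1}=\rho e_j$ for $j=1,\dots,m$, where $(e_j)$ is the standard basis of $\mathbb R^m$. By (20),

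$$
\rho^{-1}\big(e^{-T\Lambda}Y(t_{k+j})-Y(t_{k+j-1})\big)=M_{k+j-1}(\tau)e_j .
$$

These measured vectors are the columns of a matrix $\hat M$ with $\|\hat M-M_{k+m}(\tau)\|\le C\delta$. For small $\delta$ we have $\hat M\hat M^T\ge\frac\kappa2I$, and we apply

$$
v^{k+m}=-\hat M^T(\hat M\hat M^T)^{-1}Y(t_{k+m}).
$$

Throughout the cycle, $Y$, $u$ and $w$ are $O(\rho)$. At its end, $|Y(t_{k+m+1})|\le C\delta\rho$. Choose $\delta$ with $C\delta\le e^{-\sigma_1(m+1)T}$, and estimate the stable part as in the proof of (c), with $(m+1)T$ in place of $T$. ∎

**Remark 3.5.** Consider only the delays in $\mathcal T_1$ that are Lipschitz in $t$ with a given constant $C_0$, uniformly in $x$. For these, the sufficiency part of the theorem holds under weaker hypotheses, with $n$ and the constants depending on $C_0$.

First, $(\mathrm F_2)$ suffices even without order preservation. In Step 1 of Proposition 3.2, take $P=Q$ for every $a$, so that $g\ge e^{-at}\cos t$ on $[-\pi/2,\pi/2]$. Choose an interval $J$ of positive length with $J+[0,h]\subset(-\pi/2,\pi/2)$. The map $t-r(t)$ sends $E\subset J+[0,h]$ onto $J$, so $|E|\ge|J|/(1+C_0)$. This gives (9), and the rest of the proof is unchanged.

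Second, admissibility can be dropped. The function $w$ is now Lipschitz with values in $\mathcal H_0$ and vanishes at $t_k$. The bounds on the input term then follow from

$$
\int_{t_k}^te^{(t-s)\mathcal A_0}Bw(s)\,ds=D_\gamma w(t)+\int_{t_k}^te^{(t-s)\mathcal A_0}D_\gamma\big(\gamma w(s)-w'(s)\big)\,ds .
$$

In particular, admissibility is not needed for the constant delay of [14].

## 4. Stabilization of parabolic equations with variable boundary delay

We begin with the nonlocal problem considered in [14], now with a variable delay. For $c,\beta>0$, it reads

$$
\begin{cases}
y_t=y_{xx}+cy, & t>0,\ 0<x<\pi,\\
y(t,0)=u(t-\tau(t)),\\
y_x(t,0)+y_x(t,\pi)+\beta y(t,\pi)=0 .
\end{cases}\tag{22}
$$

Here $\mathcal H=L^2(0,\pi)$ and $\Gamma$ is one point. By [14, Section 4], $\mathcal A_0$ generates an analytic semigroup and has real eigenvalues. Its resolvent is compact, so Assumption 2 holds for every $\sigma$.

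With $k=\sqrt{\gamma-c}$, the lifting is $D_\gamma1=c_1e^{-kx}+c_2e^{-k(\pi-x)}$, and the boundary conditions give $c_1,c_2\to1$ as $\gamma\to\infty$. Thus $\|D_\gamma\|=O(\gamma^{-1/4})$. Taking $\gamma=1/t$ and using analyticity, we get $\|e^{t\mathcal A_0}B\|\le Ct^{-3/4}$ for small $t$. So Assumption 1 holds with any $p>4$.

Integration by parts gives $B^*\psi=\psi'(0)$ and the adjoint boundary conditions

$$
\psi(0)+\psi(\pi)=0,\qquad\psi'(\pi)=\beta\psi(0).
$$

An adjoint eigenfunction with $\psi'(0)=0$ would be a multiple of $\cos(sx)$ with $\cos(s\pi)=-1$ and $-s\sin(s\pi)=\beta$. This is impossible, so the Fattorini–Hautus test holds.

Next, let $\mathcal O$ be a smooth bounded connected domain, and let $\Gamma$ be a nonempty open part of its boundary. For real $b$ and $c$ with $b$, $\operatorname{div}b$ and $c$ bounded, consider

$$
\begin{cases}
y_t=\Delta y+b\cdot\nabla y+cy & \text{in }\mathcal O,\\
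y(t,x)=u(t-\tau(t,x),x) & \text{on }\Gamma,\\
y=0 & \text{on }\partial\mathcal O\setminus\Gamma .
\end{cases}\tag{23}
$$

We use the following facts from [4, Section 3]. In $L^2(\mathcal O)$ the semigroup is analytic and the resolvent is compact. The operator $(\gamma-\mathcal A_0)^{-s}B$ is bounded for $s>3/4$, and $B^*\psi$ is minus the normal derivative of $\psi$ on $\Gamma$. The Fattorini–Hautus test holds by unique continuation. In particular, Assumptions 1 and 2 hold for every $\sigma$.

**Theorem 4.1.**

*(i) Consider (22), or (23) with $b=0$. For every $\sigma\ge0$ and $\bar\tau>0$, the feedback (4)–(5), with actuators $l_1,\dots,l_N$ and $n$ large, gives (6) uniformly over all known measurable delays with values in $[0,\bar\tau]$.*

*(ii) Consider (23) in the unit disc, with $b(x)=\omega(-x_2,x_1)$, $\omega>0$, and $c=j_{1,1}^2$. Here $j_{m,k}$ is the $k$-th positive zero of the Bessel function $J_m$. Let $\tau_0,h\ge0$ be constants. The state and the boundary input can be made to decay exponentially for every initial state and every known measurable delay with values in $[\tau_0,\tau_0+h]$ if and only if*

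$$
\omega h<\frac{2\pi}{3}.
$$

*For order-preserving delays, the corresponding condition is $\omega h<\pi$.*

*Proof.* In (i) the spectrum is real, so Corollary 2.2 applies.

In (ii) the eigenvalues are $c-j_{|m|,k}^2+im\omega$, with $m\in\mathbb Z$ and $k\ge1$, and they are simple. The normal derivatives of the adjoint eigenfunctions are nonzero multiples of $e^{\pm im\varphi}$, where $\varphi$ is the polar angle, so they vanish nowhere. The eigenvalues with nonnegative real part are $c-j_{0,1}^2>0$ and $\pm i\omega$. Hence, for $\sigma=0$, the test $(\mathrm F_\nu)$ reads $h<H_\nu(i\omega)$. Now apply Theorem 2.1. ∎

## 5. Conclusions

For systems with an admissible control operator and a finite-dimensional unstable part, stabilizability under all known delays between two given bounds can be decided one eigenvalue at a time. The criterion involves the spread of the delay but not its size. Real eigenvalues impose no restriction on the spread. A nonreal eigenvalue imposes the Nyquist bound for order-preserving delays, and the strictly smaller bound (3) for general measurable delays.

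The result has three limitations. The integer $n$, which fixes the horizon and the number of actuators, comes from a compactness argument and is not optimized. Advance knowledge of the delay has been removed only for slowly varying delays. Finally, the necessity proof lets the delay depend on $x$. If several inputs must share one delay $\tau(t)$, the tests remain sufficient, but we do not determine the exact threshold for that smaller class.
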